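# How Many Signals Does a Principal Need? Monitor Design in Boolean Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent Boolean game, a principal pays agents according to what she observes, so that her objective holds in every pure Nash equilibrium. We let her design a *monitor*, which reduces the outcome to a single signal, and ask how many distinct signals she needs to match full observation. With $n$ agents, $n+1$ deterministic signals always suffice, and some games require them all. If the dependency graph of the agents' goals has chromatic number $\chi\ge2$, the worst-case number is $\chi+t(n-\chi+1)$ up to an additive constant, where $t$ is the inverse factorial. If the costless game has $M$ undesirable equilibria, it is $\Theta(\log M)$. For noisy monitors and risk-neutral agents, three signals always suffice, and two may fail once $n\ge3$. When the aim is a unique equilibrium, four noisy signals preserve the expected equilibrium payments to any accuracy, whereas three can raise them by a factor of order $n$.

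## 1 Introduction

Contracts rarely refer to everything that agents do. A firm may keep detailed records of a project and still base its bonuses on an auditor's verdict, chosen from a short list. If the firm only wants the desired behaviour to be *an* equilibrium, "pass" and "fail" are enough. The harder task is to exclude all undesirable equilibria. There may be exponentially many, each needs an agent who is willing to leave it, and one list of verdicts must serve for them all.

Hyland, Gutierrez and Wooldridge [2023a] study this task in Boolean games, under the name *A-Nash contractibility*. Their agents have logical goals, which they will not give up for any payment, and their principal sees a fixed subset of the variables. They suggest letting her choose her observations as a direction for further work. We allow her to choose any summary of the outcome, and ask: *how coarse can the summary be if she is to enforce an objective that she could enforce by seeing everything?*

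We obtain the following answers, all for pure Nash equilibria. Here $t(x)$ is the least positive integer $t$ with $t!\ge x$, so $t(x)\sim\log x/\log\log x$.

| Monitor | Parameter | Always sufficient | Sometimes necessary |
|---|---|---|---|
| Deterministic | $n$ agents | $n+1$ | $n+1$ |
| Deterministic | $n$ agents, goal dependencies of chromatic number $\chi\ge2$ | $\chi+t(n-\chi+1)+3$ | $\chi+t(n-\chi+1)-2$ |
| Deterministic | at most $M\ge1$ undesirable equilibria in the costless game | $1.36\log_2M+4$ | more than $\log_2M$ |
| Noisy | $n\ge3$ risk-neutral agents | $3$ | $3$ |

None of these bounds depends on the number of variables or on the costs. We also show that a fourth noisy signal, although it enforces no further objectives, can make a unique equilibrium cheaper by a factor of order $n$.

## 2 Related Work

**Incentives in Boolean Games:** Boolean games are due to Harrenstein et al. [2001], and taxation schemes for them to Wooldridge et al. [2013]. Eliminable sets of equilibria are studied by Harrenstein et al. [2017] under full observation, and by Hyland et al. [2023a; 2023b] for hidden variables and for concurrent games. The recurring condition is that every cycle of deviations involves two agents. Our Proposition 1 is a variant of this condition. These works take the principal's observations as given. Dependency graphs of Boolean games were studied by Bonzon et al. [2009].

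**Monitoring and Moral Hazard:** Holmström [1982] sustains an outcome by a group penalty. Rasmusen [1987] and Legros and Matthews [1993] use contracts that single out one member of a team. Li and Yang [2020] and Georgiadis and Szentes [2020] let the principal design her information, and Babichenko et al. [2022] show that binary signals suffice in a single-agent model. Closest to our question are Halac et al. [2024], whose principal divides agents into a limited number of monitored teams in order to make work the unique outcome. We allow arbitrary monitors and treat all Boolean games, in which goals may forbid most deviations. We know of no earlier bounds on the number of signals in this setting.

**Techniques:** Destroying pure equilibria with cyclic subgames is standard in implementation theory; see Jackson [1992] for a critique. Our deterministic lower bounds adapt the binomial trees familiar from first-fit colouring [Gyárfás and Lehel, 1988]. Theorem 3 adapts randomised tree contraction [Miller and Reif, 1985]. Distinguishing distributions by linear payments is the idea behind scoring rules [Savage, 1971].

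## 3 Preliminaries

**Boolean Games:** A game $B$ has agents $N=\{1,\dots,n\}$ and a finite set $\Phi$ of Boolean variables, partitioned into non-empty sets $\Phi_i$. Agent $i$ chooses a valuation $v_i$ of $\Phi_i$, and $V$ denotes the set of profiles $v=(v_1,\dots,v_n)$. Each agent has a propositional goal $\gamma_i$ and a cost function $c_i:V\to\mathbb Q_{\ge0}$. We put $L=1+\max_{i,v}c_i(v)$. In the *dependency graph*, two distinct agents are adjacent if the goal of either contains a variable of the other.

**Monitors and Contracts:** A *monitor* $\sigma$ assigns to every profile a probability distribution on a finite set $\Sigma$ of *signals*. It is *deterministic* if all these distributions are point masses, which we identify with signals. General monitors are called *noisy*. A *contract* $\kappa$ consists of functions $\kappa_i:\Sigma\to\mathbb Q_{\ge0}$, and $\kappa_i(q)$ denotes the expected payment under a distribution $q$. *Full observation* is the monitor $\sigma(v)=v$. An observable set $\mathcal O\subseteq\Phi$, as in Hyland et al. [2023a], is the monitor $v\mapsto v|_{\mathcal O}$.

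**Preferences and Nash Equilibrium:** Agent $i$ compares profiles first by the truth of $\gamma_i$ and then by $\kappa_i(\sigma(v))-c_i(v)$. In particular, agents are risk-neutral. An *equilibrium* is a profile from which no agent has a strictly beneficial unilateral deviation.

A unilateral change of strategy is an *initial deviation* if it does not turn the deviator's goal from true to false. A profile is an *initial equilibrium* if no agent can unilaterally turn its goal from false to true. These are the equilibria of the game without costs or payments. Three facts follow from the definitions:

- **(F1)** Every beneficial deviation is initial, and every equilibrium is initial.
- **(F2)** An initial deviation is beneficial if it raises the deviator's payment by at least $L$.
- **(F3)** An initial equilibrium is an equilibrium if every unilateral deviation from it lowers the deviator's payment by at least $L$.

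## 4 The Monitor Design Problem

A pair $(\sigma,\kappa)$ *implements* a formula $\varphi$ if it has an equilibrium and all its equilibria satisfy $\varphi$. We call $\varphi$ *contractible* if it can be implemented under full observation. No monitor implements anything more, since a principal who sees $v$ can pay $\kappa_i(\sigma(v))$ directly.

> **Monitor Design**
> *Given*: Game $B$, contractible formula $\varphi$.
> *Question*: What is the least number of signals in a pair $(\sigma,\kappa)$ that implements $\varphi$?

We write $\mathrm{sig}(B,\varphi)$ for the answer when the monitor must be deterministic.

**Example 1.** Let all goals be $\top$, let all costs be zero, and let $\varphi$ be the conjunction of all variables. If a variable lies outside $\mathcal O$, flipping it takes equilibria to equilibria, so $\varphi$ is not implemented. A principal who can only select variables therefore needs all $2^{|\Phi|}$ observations.

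Our constructions assign to each undesirable profile one agent who is to leave it. A *blame map* on $X\subseteq V$ is a pair of functions $\beta:X\to N$ and $f:X\to V$ such that, for all $v\in X$:

1. moving from $v$ to $f(v)$ is an initial deviation by agent $\beta(v)$; and
2. if $f(v)\in X$, then $\beta(f(v))\ne\beta(v)$.

Let $X_\varphi$ be the set of initial equilibria that violate $\varphi$.

**Proposition 1.** *A formula $\varphi$ is contractible if and only if some initial equilibrium $v^*$ satisfies $\varphi$ and $X_\varphi$ has a blame map.*

*Proof.* Suppose that a contract implements $\varphi$, and let $v^*$ be one of its equilibria. At each $v\in X_\varphi$ some agent $\beta(v)$ is not playing a best response. Obtain $f(v)$ by switching that agent to a best response. The same agent cannot then be chosen at $f(v)$.

Conversely, pay agent $i$ nothing at the profiles blamed on $i$, pay $2L$ at $v^*$, and pay $L$ elsewhere. By (F2), no profile of $X_\varphi$ is an equilibrium. By (F1), all equilibria therefore satisfy $\varphi$, and by (F3), $v^*$ is one. ∎

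The next result shows that it is enough for the monitor to identify the blamed agent, even statistically.

**Proposition 2.** *Let $q_0,\dots,q_n$ be distributions on $\Sigma$, and let $\lambda$ be a contract with*
$$\lambda_i(q_j)\ge\lambda_i(q_i)+L\qquad\text{for all distinct }i,j\in N.\tag{1}$$

*(a) If (1) also holds for $j=0$, then every contractible $\varphi$ is implemented by $\lambda$ and a suitable monitor.*

*(b) Suppose that $v^*$ is the only equilibrium of a full-observation contract $\kappa$, and that $\lambda_i(q_0)>\lambda_i(q_i)+\kappa_i(v^*)$ for all $i$. Then $v^*$ is the only equilibrium under $\lambda$ and a suitable monitor.*

*In both cases the monitor takes values in $\{q_0,\dots,q_n\}$ and equals $q_0$ at every equilibrium.*

*Proof.* In case (a), choose a full-observation contract $\kappa$ implementing $\varphi$, and an equilibrium $v^*$ of it. In both cases, form $\kappa'$ by adding a rational $\delta>0$ to every payment at $v^*$. In case (b), take $\delta$ small enough that $\lambda_i(q_0)-\lambda_i(q_i)\ge\kappa_i'(v^*)$ for all $i$. The change creates no new equilibria, and every agent now strictly prefers $v^*$ to each of its deviations from $v^*$.

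Let $X$ be the set of all non-equilibria of $\kappa'$. Construct a blame map on $X$ from best responses, as in Proposition 1, choosing $\beta(v)=i$ whenever $v$ differs from $v^*$ only in the strategy of $i$. Set $\sigma(v)=q_{\beta(v)}$ on $X$ and $\sigma(v)=q_0$ elsewhere.

In case (a), moving from $v\in X$ to $f(v)$ raises the payment of $\beta(v)$ by at least $L$, so $v$ is not an equilibrium. A deviation by $i$ from $v^*$ replaces $q_0$ by $q_i$, so $v^*$ is an equilibrium by (F3). All profiles outside $X$ satisfy $\varphi$.

In case (b), $X=V\setminus\{v^*\}$, and (F2) disposes of every $v$ with $f(v)\ne v^*$. Now let $v$ differ from $v^*$ only for agent $i$. Moving to $v^*$ raises that agent's payment by at least $\kappa'_i(v^*)\ge\kappa'_i(v^*)-\kappa'_i(v)$. The move was strictly beneficial under $\kappa'$, so it still is. This covers the remaining profiles and shows that $v^*$ is an equilibrium. ∎

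## 5 Monitor Design

### Deterministic Monitors

We begin with the dependence on the number of agents.

**Theorem 1.** *Every contractible $\varphi$ in an $n$-agent game satisfies $\mathrm{sig}(B,\varphi)\le n+1$. For every $n$, equality holds for some costless game and objective.*

*Proof.* For the upper bound, apply Proposition 2(a) to the point masses on $\{0,\dots,n\}$, with $\lambda_i(i)=0$ and $\lambda_i(j)=L$ for $j\ne i$.

For the lower bound, let agent $a$ control a variable $x_a$ and variables $y_{ab}$ for $b>a$. For every pair $a<b$, introduce the constraint
$$y_{ab}\leftrightarrow(x_a\wedge x_b).\tag{2}$$
An agent's goal is the conjunction of the constraints of the pairs to which it belongs. For $S\subseteq N$, let $v^S$ be the profile that satisfies all constraints and makes $x_a$ true exactly for $a\in S$.

Every constraint containing a variable of $a$ is part of $\gamma_a$. An initial deviation by $a$ from $v^S$ must therefore lead to $v^{S\triangle\{a\}}$. This move is unilateral exactly when $S$ has no element $b<a$, since otherwise $y_{ba}$ would have to change.

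Let $\varphi$ be false precisely at the profiles $v^S$ with $S\ne\emptyset$. Blame $v^S$ on $\min S$, who leaves $S$. By Proposition 1, with $v^*=v^\emptyset$, the formula is contractible.

Suppose that a deterministic pair $(\sigma,\kappa)$ implements $\varphi$. We claim that
$$\kappa_a(\sigma(v^{S\cup\{a\}}))<\kappa_a(\sigma(v^S))\qquad\text{whenever }S\cap\{1,\dots,a\}=\emptyset.\tag{3}$$
We use induction on $a$. Some agent has a beneficial deviation from $v^{S\cup\{a\}}$, and only agents $b\le a$ have initial deviations there. By induction, an agent $b<a$ loses money by joining the set. Hence $a$ gains by leaving it, which is (3).

For $0\le a\le n$, let $\Sigma_a=\{\sigma(v^S):S\cap\{1,\dots,a\}=\emptyset\}$. These sets form a decreasing chain. By (3), a signal that minimises $\kappa_a$ on $\Sigma_{a-1}$ does not belong to $\Sigma_a$. All $n$ inclusions are therefore strict. As $\Sigma_n$ is non-empty, $|\Sigma_0|\ge n+1$. ∎

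In this game every goal depends on every agent. One might hope that agents with independent goals could share a signal, so that $\chi+O(1)$ signals would suffice. In fact a further term is needed, which grows as the inverse factorial.

**Theorem 2.** *If the dependency graph of an $n$-agent game has chromatic number $\chi$, then every contractible $\varphi$ satisfies*
$$\mathrm{sig}(B,\varphi)\le\chi+t(n-\chi+1)+3.$$
*For all $2\le\chi\le n$, some costless game with these parameters has a contractible $\varphi$ with $\mathrm{sig}(B,\varphi)\ge\chi+t(n-\chi+1)-2$.*

*Proof.* We prove the upper bound here and the lower bound in the Supplementary Material. Take $v^*$ and $(\beta,f)$ from Proposition 1. Colour the dependency graph properly with $\chi$ colours, and put $t=t(n-\chi+1)$. Each colour class has at most $n-\chi+1\le t!$ agents.

Call an agent *free* at $v$ if it can change its strategy without changing the truth value of its goal. For $v\in X_\varphi$, the move to $f(v)$ neither loses the goal of $\beta(v)$ nor gains it, since $v$ is an initial equilibrium. Hence $\beta(v)$ is free at both $v$ and $f(v)$.

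Consider four profiles in which two agents of the same colour each choose between two strategies, with all other strategies fixed. They form a *square* if no unilateral move among them changes the truth value of the mover's goal. If two agents of the same colour are free at $v$, then $v$ lies in a square, because neither goal mentions the other agent's variables.

Choose a maximal family $\mathcal F$ of pairwise disjoint squares that avoid $v^*$, and define:

- $P_0$, the union of these squares and $\{v^*\}$;
- $P_1$, the profiles outside $P_0$ with an initial deviation into $P_0$;
- $P_2$, the profiles outside $P_0\cup P_1$ with an initial deviation into $P_1$;
- $Y=X_\varphi\setminus(P_0\cup P_1\cup P_2)$.

By maximality, every square meets $P_0$, and so lies within $P_0\cup P_1\cup P_2$. Thus no two agents of the same colour are free at a profile of $Y$.

We use the following $\chi+t+3$ signals.

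| Profile | Signal | Payment to agent $i$ |
|---|---|---|
| $v^*$ | *target* | $(t+3)L$ |
| in a square of $\mathcal F$ | one of $s_1,\dots,s_t$ | $(2+\pi_i(k))L$ at $s_k$ |
| in $P_1$ | *near* | $2L$ |
| $v\in Y$ | the colour of $\beta(v)$ | $0$ if $i$ has this colour, otherwise $L$ |
| any other | *far* | $L$ |

Here the $\pi_i$ are permutations of $\{1,\dots,t\}$, chosen to be distinct within each colour class. The two agents of a square in $\mathcal F$ therefore rank some pair $s_k,s_l$ in opposite ways. Assign $s_k$ to one diagonal of that square and $s_l$ to the other.

By (F3), $v^*$ is an equilibrium. At each profile of a square in $\mathcal F$, one of its two agents gains at least $L$ by moving. Profiles in $P_1$ and $P_2$ have beneficial deviations into $P_0$ and $P_1$, respectively.

Finally, let $v\in Y$. Agent $\beta(v)$ receives nothing at $v$. It receives at least $L$ at $f(v)$, unless $f(v)\in Y$ and $\beta(f(v))$ has the same colour as $\beta(v)$. In that case two distinct agents of one colour would be free at $f(v)$, which is impossible. No profile of $X_\varphi$ is therefore an equilibrium. ∎

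If each goal mentions at most $d$ other agents, every subgraph of the dependency graph has average degree at most $2d$, so $\chi\le2d+1$. For a million agents and $d=2$, eighteen signals therefore suffice, whatever the costs and the contractible objective.

Few signals also suffice when there is little to eliminate, even if the dependencies are dense.

**Theorem 3.** *Let $M\ge1$ be an integer. If $\varphi$ is contractible and $|X_\varphi|\le M$, then*
$$\mathrm{sig}(B,\varphi)\le\lfloor\log_{5/3}M\rfloor+4\le1.36\log_2M+4.$$
*For every $M$, some such instance has $\mathrm{sig}(B,\varphi)>\log_2M$.*

*Proof.* Take $v^*$ and $(\beta,f)$ from Proposition 1. Starting from $R=X_\varphi$, we remove profiles in rounds. In round $s$ we choose a set $A_s\subseteq N$. We then simultaneously remove every $v\in R$ such that $\beta(v)\in A_s$ and no $u\in R$ has both $f(u)=v$ and $\beta(u)\in A_s$.

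A *link* is a pair $(v,f(v))$ with both ends in $R$. Let $E$ be the set of profiles at which a link starts, and let $d(v)$ count the links ending at $v$. Then $\sum_{v\in E}d(v)\le|E|$.

Put each agent in $A_s$ independently with probability $1/2$. Since $f(u)=v$ implies $\beta(u)\ne\beta(v)$, a profile $v\in E$ is removed with probability at least $2^{-1-d(v)}$. Its removal destroys $1+d(v)$ links. The two ends of a link are never removed together, so the expected number of links destroyed is at least
$$\sum_{v\in E}\frac{1+d(v)}{2^{1+d(v)}}\ \ge\ \sum_{v\in E}\Big(\frac12-\frac{d(v)}{10}\Big)\ \ge\ \frac25|E|.$$
The first inequality holds term by term: it is checked directly for $d(v)\le4$ and is trivial otherwise. Suitable choices of $A_s$ thus destroy all links in $\lfloor\log_{5/3}M\rfloor+1$ rounds. One more round, with $A_s=N$, empties $R$. Let $\rho=\lfloor\log_{5/3}M\rfloor+2$ be the total number of rounds.

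Give signal $s$ to the profiles removed in round $s$, signal $\rho+2$ to $v^*$, and signal $\rho+1$ to all others. Put $\kappa_i(s)=sL$ if $s\le\rho$ and $i\in A_s$. Put $\kappa_i(\rho+2)=(\rho+2)L$, and let all remaining payments be $(\rho+1)L$. Then $v^*$ is an equilibrium by (F3).

Suppose that $v$ is removed in round $s$, so that $i=\beta(v)$ receives $sL$ there. If $f(v)$ is removed later or lies outside $X_\varphi$, then $i$ receives at least $(s+1)L$ at $f(v)$. If $f(v)$ is removed in a round $s'\le s$, then $v$ was present at the start of that round. Hence $i\notin A_{s'}$, and $i$ receives $(\rho+1)L$ at $f(v)$. In both cases (F2) applies.

For the lower bound, take the game of Theorem 1 with $n=\lfloor\log_2(M+1)\rfloor$. It has $|X_\varphi|=2^n-1\le M$ and requires $n+1>\log_2M$ signals. ∎

### Noisy Monitors

A noisy monitor can use many distributions on the same few signals. This removes the dependence on $n$ altogether.

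**Theorem 4.** *Every contractible $\varphi$ can be implemented with three noisy signals, with an expected payment of at most $(2n+1)L$ to each agent at every equilibrium. For every $n\ge3$, some costless $n$-agent game has a contractible objective that cannot be implemented with two.*

*Proof.* For $0\le j\le n$, let $q_j$ give probability $4^{j-n}/2$ to the first signal, $(n-j)/(2n)$ to the second, and the remainder to the third. Let $\lambda_i=(2\cdot4^{n-i}L,\ 4nL,\ 0)$. Then $\lambda_i(q_j)=(4^{j-i}+2(n-j))L$. For $d=j-i\ne0$, this gives
$$\lambda_i(q_j)-\lambda_i(q_i)=(4^d-1-2d)L\ge L.$$
Proposition 2(a) applies, and $\lambda_i(q_0)\le(2n+1)L$.

For the lower bound, let each of three agents choose a bit $x_i$ and a number $z_i\in\{0,1,2,3\}$, encoded by two variables. Their common goal is that the three numbers equal some $z$, and that $x_z$ is false if $z\ne0$. Let $\varphi$ be false exactly when this goal holds with $z\ne0$.

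For each $z\ne0$ there are four such profiles. The only initial deviations from them flip the bit of one of the two agents other than $z$. Blaming these two agents alternately around the four profiles gives a blame map. Any profile with $z_1=z_2=z_3=0$ can serve as $v^*$, so $\varphi$ is contractible.

With two signals, some two agents weakly prefer the same signal. Among the four profiles at which these two can move, one that maximises the probability of this signal is an equilibrium violating $\varphi$.

For $n>3$, add *idle* agents. Each controls one variable and has the goal of keeping it false, and $\varphi$ is declared true whenever such a variable is true. Idle agents have no initial deviation from a profile violating $\varphi$, so the argument is unchanged. ∎

### The Cost of a Coarse Monitor

Finally, we ask how many signals preserve the amount that the principal pays. We consider contracts with a unique equilibrium, for which this amount is unambiguous.

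**Theorem 5.**

*(a) Let $v^*$ be the only equilibrium of a full-observation contract $\kappa$, and let $\varepsilon>0$. With $n+1$ deterministic signals, or with four noisy signals, $v^*$ can be made the only equilibrium at an expected payment of at most $\kappa_i(v^*)+\varepsilon$ to each agent $i$.*

*(b) For every $n\ge2$, some $n$-agent game with costs in $\{0,1\}$ has a profile $v^*$ with the following properties. Under full observation, it can be made the only equilibrium at a payment of $2$ per agent. With three noisy signals, this requires an average expected payment at $v^*$ of at least $n/72$.*

*Proof.* For (a), we may take $\varepsilon$ rational, and we apply Proposition 2(b). In the deterministic case, put $\lambda_i(0)=\kappa_i(v^*)+\varepsilon$, $\lambda_i(i)=0$, and $\lambda_i(j)=L$ otherwise.

In the noisy case, fix an integer $K\ge2+4L/\varepsilon$. Let $q_0=(1,0,0,0)$, and for $i,j\in N$ put
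$$q_j=\big(0,\ K^{j-n-1},\ K^{-j},\ 1-K^{j-n-1}-K^{-j}\big),$$
$$\lambda_i=\big(\kappa_i(v^*)+\varepsilon,\ \tfrac\varepsilon4K^{n+1-i},\ \tfrac\varepsilon4K^{i},\ 0\big).$$
Then $\lambda_i(q_j)=\frac\varepsilon4(K^{j-i}+K^{i-j})$. This equals $\varepsilon/2$ for $j=i$ and is at least $L+\varepsilon/2$ for $j\ne i$, so both hypotheses hold.

Part (b) is proved in the Supplementary Material. ∎

By Theorem 4, applied to the formula describing $v^*$, the order $n$ in part (b) is optimal for games with costs in $\{0,1\}$.

## 6 Concluding Remarks

A principal who designs her monitor needs very few signals. Without noise, the worst-case number is determined to within an additive constant by the number of agents and the chromatic number $\chi\ge2$ of their dependencies. With noise, three signals enforce every contractible objective, and four preserve the price of a unique equilibrium to any accuracy.

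These results count the monitor's possible outputs. The monitor may still depend on all variables and be hard to evaluate, and our noisy contracts promise large payments on rare signals. The results also do not cover mixed equilibria. Natural next steps are to restrict monitors to small formulae, and to find the best constant in Theorem 3, which lies between $1$ and $1.36$.

## 7 Supplementary Material

### Proof of the lower bound in Theorem 2

If $n\le\chi+2$, take the game of Theorem 1 with $\chi$ agents and add idle agents, as in Theorem 4. It requires $\chi+1$ signals, which is enough because $t(n-\chi+1)\le t(3)=3$.

Otherwise, put $r=\chi-1\ge1$ and $h=n-\chi-1\ge2$. The agents are $1,\dots,r$, the members of $H=\{r+1,\dots,r+h\}$, and two *selectors*. Start from the game of Theorem 1 on $r+h$ agents, retaining $y_{ab}$ and its constraint (2) only when $a\le r$. For each $b\in H$, the first selector controls a variable $z_b$ and the second controls $z_b'$. Both selectors have the goal $\bigwedge_{b\in H}(z_b\leftrightarrow z_b')$. Add the conjunct $x_b\to z_b$ to the goal of each $b\in H$.

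In the dependency graph, $\{1,\dots,r\}$ is a clique joined completely to the independent set $H$. The first selector can share the colour of agent $1$, and the second that of $H$. The chromatic number is therefore $r+1=\chi$.

For $Z\subseteq H$ and $S\subseteq\{1,\dots,r\}\cup Z$, let $v^{Z,S}$ be the profile in which all goals hold, $z_b$ is true exactly on $Z$, and $x_a$ is true exactly on $S$. Its initial deviations are as follows:

- An agent $a\le r$ can join or leave $S$ exactly when $S$ has no element below $a$.
- An agent $b\in H$ can join or leave $S$ exactly when $b\in Z$ and $S\subseteq Z$.
- The selectors have none.

Let $\varphi$ be false precisely at the profiles $v^{Z,S}$ with $|Z|=2$. If $S\not\subseteq Z$, blame $\min S$, who leaves. If $S\subseteq Z$, blame the smaller member of $Z$ when $|S|$ is even and the larger when it is odd, and let that agent join or leave. This is a blame map, so $\varphi$ is contractible with $v^*=v^{\emptyset,\emptyset}$.

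Let a deterministic pair $(\sigma,\kappa)$ implement $\varphi$. For each fixed $Z$ of size two, the induction that proves (3) applies unchanged to all $a\le r$. Put
$$\Sigma_a=\{\sigma(v^{Z,S}):|Z|=2,\ S\cap\{1,\dots,a\}=\emptyset\}\qquad(0\le a\le r).$$
As before, a minimiser of $\kappa_a$ on $\Sigma_{a-1}$ lies outside $\Sigma_a$, so $|\Sigma_0|\ge r+|\Sigma_r|$.

For each $b\in H$, choose a linear order on $\Sigma_r$ along which $\kappa_b$ is non-decreasing. Suppose that two agents have the same order, and let $Z$ consist of these two. Among the four profiles $v^{Z,S}$ with $S\subseteq Z$, take one whose signal is highest in this order. Neither member of $Z$ gains by deviating, and by (3) no agent $a\le r$ does. This profile is an equilibrium violating $\varphi$, a contradiction.

Hence $|\Sigma_r|!\ge h$, and the monitor has at least $\chi-1+t(h)$ signals. Since $h\ge2$, we have $(t(h)+1)!\ge3h\ge h+2$. Thus $t(h)\ge t(h+2)-1=t(n-\chi+1)-1$, which gives the bound. ∎

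### Proof of Theorem 5(b)

*The game.* Put $D=2n^2+1$. A *word* is a sequence over $N$ of length at most $D$ with no two equal consecutive letters. Give each agent enough variables to encode a word. For a word $w$, let $v^w$ be the profile in which each agent $i$ plays the longest prefix of $w$ ending in $i$, or the empty word if there is none. The common goal is that the profile equals some $v^w$. Let $c_i(v^w)=0$ if $w$ ends in $i$, and let all other costs be $1$. The target $v^*$ is the profile of the empty word.

The profiles $v^w$ and $v^{w'}$ differ for agent $i$ exactly when $i$ occurs in $w$ or $w'$ after their longest common prefix. They therefore differ for $i$ alone exactly when $\{w,w'\}=\{u,ui\}$ for some word $u$. This describes all initial deviations from the profiles $v^w$.

*Full observation.* Blame $v^{ui}$ on $i$, who moves to $v^u$. At a profile violating the goal, blame the first agent $i$ who is not playing the empty word, and let $i$ switch to it. An agent playing the empty word is never blamed, so this is a blame map on $V\setminus\{v^*\}$. Pay each agent $0$ when it is blamed and $2$ otherwise. By (F2), only $v^*$ can be an equilibrium. It is one, since the sole initial deviation of each agent saves $1$ and forfeits $2$.

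*Three signals.* Suppose that $(\sigma,\kappa)$ has three signals and makes $v^*$ the only equilibrium. By downward induction on word length, agent $i$ strictly prefers $v^u$ to $v^{ui}$. Indeed, $v^{ui}$ has a beneficial deviation, and by induction none of the moves to longer words is beneficial. Thus, for every word $ui$,
$$\kappa_i(\sigma(v^u))>\kappa_i(\sigma(v^{ui}))+1.\tag{4}$$

Let $q_0=\sigma(v^*)$, and let $W$ be twice the average of the payments $\kappa_i(q_0)$. By (4), $W>2$. We must show that $W\ge n/36$, so we may assume $W\le n$. The set $I=\{i:\kappa_i(q_0)\le W\}$ has at least $n/2$ members. For $i\in I$ and $1\le d\le D$, define
$$\theta_i(d)=\min\{\kappa_i(\sigma(v^w)): w\text{ ends in }i,\ |w|\le d\}.$$
Each $\theta_i$ is non-negative and non-increasing, and $\sum_{i\in I}\theta_i(1)\le nW\le n^2$ by (4). As $D-1=2n^2$, some $d<D$ satisfies $\theta_i(d+1)\ge\theta_i(d)-\frac12$ for all $i\in I$.

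Let $w_i$ attain $\theta_i(d)$, and put $q_i=\sigma(v^{w_i})$. Apply (4) to the one-letter word $i$ and to the word $w_ji$. For distinct $i,j\in I$, we obtain
$$\kappa_i(q_0)>\kappa_i(q_i)+1,\qquad \kappa_i(q_j)>\theta_i(d+1)+1\ge\kappa_i(q_i)+\tfrac12.$$

Let $m_i$ be the smallest of the three payments to $i$, and set $g_i=(\kappa_i-m_i)/(\kappa_i(q_0)-m_i)$. The denominator lies in $(1,W]$. Hence $g_i$ vanishes at some signal, and
$$g_i(q_0)=1,\qquad0\le g_i(q_i)<1,\qquad g_i(q_j)\ge g_i(q_i)+\frac1{2W}\quad(j\in I\setminus\{i\}).$$

Divide $I$ into three groups according to a signal at which $g_i$ vanishes. Within a group, the vectors $g_i\in\mathbb R^3$ satisfy two independent linear equations, so they lie on a line: $g_i=g+\tau_ie$ for fixed vectors $g,e$. Split each group again according to whether $e(q_i)\ge0$.

Fix one of these six parts. Replacing $e$ by $-e$ if necessary, we may assume that $e(q_i)\ge0$ throughout it. For distinct members with $\tau_i\le\tau_j$,
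$$g_j(q_j)=g_i(q_j)+(\tau_j-\tau_i)e(q_j)\ge g_i(q_i)+\frac1{2W}.$$
The numbers $g_i(q_i)\in[0,1)$ in this part are thus at least $1/(2W)$ apart, so the part has at most $2W+1\le3W$ members. It follows that $n/2\le|I|\le18W$, and the average payment $W/2$ is at least $n/72$. ∎
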